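# Exact GenLabel: Sharp Adversarial Bounds for Mixup Relabeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixup trains a classifier on convex combinations of examples, and GenLabel labels these combinations with a generative model. Sohn et al. (2022) placed the GenLabel loss between the mixup loss and an adversarial loss. Their result concerns second-order Taylor approximations, on a special Gaussian model, in the limit of vanishing noise.

We compare the exact losses, on arbitrary balanced binary data. For logistic regression, the relabeled loss bounds the adversarial loss, with optimal radii, whenever a simple statistic of the labels is at least $1-\sqrt{2/3}$. This threshold is sharp. Consequently, the bound holds for every dataset and every generative model if and only if the loss ratio of GenLabel is at most $\sqrt6-2$. For Gaussian data with a common covariance, we obtain both comparisons at finite noise, uniformly over all correctly classifying linear models. For ReLU networks, we show that the Taylor statements fail for the exact losses, and we prove sharp replacements.

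## 1 Introduction

Mixup (Zhang et al., 2018) augments a dataset with points on the segments joining pairs of examples, and interpolates the labels linearly. The interpolated label can be a poor description of the new point. GenLabel (Sohn et al., 2022) replaces it, fully or in part, by the class posterior of a generative model.

The main theorems of Sohn et al. (Theorems 1 and 2 of the arXiv version) state that
$$\tilde L^{\rm mix}>\tilde L^{\rm gen}\ge \tilde L^{\rm adv}\tag{1}$$
for linear models and ReLU networks that classify the training set correctly. The tildes denote second-order Taylor approximations. The two classes are Gaussian with proportional equicorrelated covariances, and the ratio $c$ of their noise scales lies in $(2-\sqrt3,2+\sqrt3)$. The labels come from the true densities, and the noise tends to zero. For a linear model, the limiting attack radius is at most
$$A_c=\frac{c^2+1}{2(c+1)^2}$$
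times the smallest distance from a training point to the decision boundary.

The expansion parameter in (1) is a mixing weight of order one, so the Taylor remainders do not vanish with the noise. Thus (1) does not order the losses that are actually minimized. It also does not cover other data or an inaccurate generative model.

### 1.1 Main contributions

We attach to a labeling a statistic $\kappa_{ij}$ for each pair of examples, which we call the *leakage*.

First, we treat logistic regression on an arbitrary balanced dataset (Theorem 1). The first comparison in (1) becomes an identity. The second holds for the exact losses whenever the leakage between classes is at least $1-\sqrt{2/3}$. Each example receives its own radius, proportional to its own distance from the boundary. Neither the radii nor the threshold can be improved (Proposition 1). This determines exactly which loss ratios give the bound regardless of the generative model (Corollary 1).

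Second, we treat Gaussian classes with arbitrary covariances (Theorem 2). We find, up to its endpoints, the range of $c$ in which both comparisons hold simultaneously for all correctly classifying linear models. For equal covariances, a signal-to-noise ratio of order $\sqrt{\log n}$ suffices in every dimension.

Finally, we prove exact bounds for ReLU networks. Theorem 3 holds for arbitrary data and labels. Theorem 4 gives the constant $A_c$ on Gaussian data for every $c>0$, and determines when the mixup loss exceeds the GenLabel loss.

### 1.2 Preliminaries

**Notations.** The dataset is $\{(x_i,y_i)\}_{i=1}^n$ with $x_i\in\mathbb R^d$ and $y_i\in\{\pm1\}$. Throughout, each class has $n/2$ points; Section 5.1 discusses this assumption. Norms are Euclidean, and $z_+=\max\{z,0\}$. The margin of a model $f$ at $x_i$ is $m_i=y_if(x_i)$.

A soft label $s\in[-1,1]$ gives probability $(1+s)/2$ to the positive class. The logistic loss of a logit $z$ is
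$$\ell(z,s)=\log2+\varphi(z)-\tfrac12 sz,\qquad \varphi(z)=\log\cosh(z/2).$$
We write $\ell(z)=\ell(z,1)=\log(1+e^{-z})$. For radii $r=(r_i)$, the adversarial loss is
$$L^{\rm adv}(f;r)=\frac1n\sum_i\max_{\|\delta\|\le r_i}\ell\big(y_if(x_i+\delta)\big).$$

**Mixup and GenLabel.** Let $x_{ij}(\lambda)=\lambda x_i+(1-\lambda)x_j$. As in (1), $\lambda$ is uniform on $[0,1]$. A *labeling* is a family of measurable maps $s_{ij}:[0,1]\to[-1,1]$ with $s_{ij}(\lambda)=s_{ji}(1-\lambda)$. Its loss is
$$L^{s}(f)=\frac1{n^2}\sum_{i,j}\int_0^1\ell\big(f(x_{ij}(\lambda)),s_{ij}(\lambda)\big)\,d\lambda .$$
The mixup loss $L^{\rm mix}$ uses $s^{\rm mix}_{ij}=\lambda y_i+(1-\lambda)y_j$. Given positive class densities $\pi_\pm$, let $s^{\rm gen}_{ij}(\lambda)$ be the value of $(\pi_+-\pi_-)/(\pi_++\pi_-)$ at $x_{ij}(\lambda)$. GenLabel with *loss ratio* $\gamma\in[0,1]$ uses the labeling $\gamma s^{\rm gen}+(1-\gamma)s^{\rm mix}$.

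**Gaussian model.** Fix $\mu\ne0$ and positive definite matrices $\Sigma_\pm$. The points are independent, with $x_i\sim\mathcal N(y_i\mu,\Sigma_{y_i}/\sigma^2)$. Put
$$c=\big(\mu^\top\Sigma_+^{-1}\mu\,/\,\mu^\top\Sigma_-^{-1}\mu\big)^{1/2}.$$
This includes the model of Sohn et al., with the same $c$. Following their convention, $L^{\rm gen}$ denotes the loss in which same-class pairs keep their label and other pairs receive $s^{\rm gen}$ from the true densities. A statement holds *for large $\sigma$* if its probability tends to one as $\sigma\to\infty$ with everything else fixed.

## 2 Related works

**Mixup and adversarial losses.** Zhang et al. (2021) compared the quadratic approximations of the mixup and adversarial losses, and the proof of (1) builds on their argument. Similar approximate comparisons exist for interpolated adversarial training (Lamb et al., 2019), noisy feature mixup (Lim et al., 2022) and mask-based mixing (Park et al., 2022). To our knowledge, (1) is the strongest earlier comparison for generatively relabeled mixup. Like these works, we use the symmetry $(i,j,\lambda)\leftrightarrow(j,i,1-\lambda)$. The small-noise limit of the labels in Appendix B.3 extends a calculation of Sohn et al.

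**Minimizers of the mixup loss.** Chidambaram et al. (2022) and Oh and Yun (2023) work without Taylor expansions. They study the minimizers of the mixup loss, whereas we compare losses at every correctly classifying model.

**Tools.** We write $\varphi$ as a mixture of Huber functions, a device that Pinelis (2010) used for moment inequalities. Here the Huber functions cannot be treated one at a time at the sharp threshold, so we also use a monotonicity property of the mixing density. The radius $m_i/K$ for a $K$-Lipschitz model is the standard robustness certificate; see Tsuzuku et al. (2018).

## 3 Failure of direct extensions to the exact losses

### 3.1 The Taylor bound for ReLU networks does not transfer

For networks, the radius in (1) is asymptotically $A_c\cdot\min_i|\cos(\nabla f(x_i),x_i)|\cdot\min_i\|x_i\|$. The exact inequality can fail at this radius.

**Example 1.** In the Gaussian model with $d=2$ and $\mu=e_1$, take the bias-free ReLU network
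$$f(x)=x^{(1)}-40\big(|x^{(2)}|-|x^{(1)}|/10\big)_+ .$$
Its gradient near $\pm e_1$ is $e_1$, so the radius tends to $A_c\ge1/4$ as $\sigma\to\infty$. All mixed points approach the segment $[-e_1,e_1]$, where $|f|\le1$. Hence $L^{\rm gen}\le\ell(-1)+o(1)<1.4$. Moving a positive point by $e_2/5$ makes its logit tend to $-3$, so $L^{\rm adv}\ge\ell(-3)/2-o(1)>1.5$.

### 3.2 Convexity of the loss is not enough

**Example 2.** Take $n$ affinely independent points. Same-class pairs keep their label. For $y_i=1$ and $y_j=-1$, let $s_{ij}(\lambda)=\operatorname{sign}(\lambda-p)$ with $p=0.45$. Let an affine $f$ have margin $2$ at one positive point and margin $0$ elsewhere.

Replace the logistic loss by the hinge loss $(1-sz)_+$. The training loss is $1-1/n$. A segment from the special point has average loss $1/4$ within its class, and $1/4+2p^2$ across classes. The mixed loss is therefore $1-(3/2-2p^2)/n+O(n^{-2})$. For large $n$ this is below the training loss, so the comparison fails even at radius zero.

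Theorem 1 below covers this labeling. Its proof must therefore use more than Jensen's inequality.

## 4 Analysis of GenLabel

All proofs are in Appendix B.

### 4.1 Relabeled mixup bounds the adversarial loss on arbitrary data

**Basic setting and notations.** Define the leakages of a labeling by
$$\kappa_{ij}=\int_0^1\lambda\big(1-y_is_{ij}(\lambda)\big)\,d\lambda\in[0,1],\qquad \kappa_i=\frac2n\sum_j\kappa_{ij},\qquad\bar\kappa_i=\min\{\kappa_i,1\}.$$
Thus $\kappa_{ij}$ is the probability given to the class $-y_i$, averaged along the segment with density $2\lambda$.

For mixup, $\kappa_{ij}=1/3$ across classes and $\kappa_{ij}=0$ within a class, so $\kappa_i=1/3$. A hard label that switches from $-y_i$ to $y_i$ at $\lambda=p$ has $\kappa_{ij}=p^2$. If same-class pairs keep their label, then $\bar\kappa_i=\kappa_i$.

Let $\Theta$ be the set of models $f(x)=w^\top x+w_0$ with $w\neq0$ and all $m_i\ge0$. The distance from $x_i$ to the decision boundary is $\Delta_i=m_i/\|w\|$. Put
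$$\kappa_*=1-\sqrt{2/3}=0.183503\ldots$$

**Mathematical results.**

**Theorem 1.** *For every dataset, every labeling and every $f\in\Theta$,*
$$L^{\rm mix}(f)-L^s(f)=\frac1{2n}\sum_i\Big(\frac13-\kappa_i\Big)m_i.\tag{2}$$
*If $\kappa_{ij}\ge\kappa_*$ whenever $y_i\ne y_j$, then*
$$L^s(f)\ \ge\ L^{\rm adv}\big(f;(\bar\kappa_i\Delta_i)_i\big)\qquad\text{for all }f\in\Theta.\tag{3}$$

The inputs need not be centered, and no bound on the inputs or the weights is required. The hypothesis holds, for instance, if on every segment between the classes each endpoint keeps its label on the nearest $3/7$ of the segment.

**Proposition 1.**

*(a) Fix any dataset, any labeling and any $f\in\Theta$. If $r_i\ge\kappa_i\Delta_i$ for all $i$, with at least one strict inequality, then $L^s(tf)<L^{\rm adv}(tf;r)$ for all small $t>0$.*

*(b) The second assertion of Theorem 1 is false if $\kappa_*$ is replaced by any smaller number.*

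Rescaling $f$ does not change $\Delta_i$. Part (a) therefore shows that no coefficient $\bar\kappa_i$ in (3) can be increased when all $\kappa_i\le1$.

**Corollary 1.** *Consider GenLabel with loss ratio $\gamma$. Inequality (3) holds for every dataset and every generative model if and only if*
$$\gamma\le\sqrt6-2=0.4494\ldots$$
*In that case $\bar\kappa_i\ge(1-\gamma)/3$ for all $i$.*

For comparison, the image experiments of Sohn et al. use loss ratios between $0.05$ and $0.15$.

### 4.2 GenLabel gives a tighter bound than mixup on Gaussian data

Consider the exact and uniform version of (1):
$$L^{\rm mix}(f)\ge L^{\rm gen}(f)\ge L^{\rm adv}\big(f;(\kappa_i\Delta_i)_i\big)\qquad\text{for all }f\in\Theta,\tag{4}$$
where the first inequality is required to be strict unless all margins vanish.

**Theorem 2.** *Consider the Gaussian model.*

*(a) Let $\Sigma_+=\Sigma_-=\Sigma$ and $\delta\in(0,1)$. If*
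$$\sigma\sqrt{\mu^\top\Sigma^{-1}\mu}\ \ge\ 7\sqrt{2\log(2n/\delta)},$$
*then, with probability at least $1-\delta$, (4) holds and $\kappa_*<\kappa_i<1/3$ for all $i$.*

*(b) As $\sigma\to\infty$, $\kappa_i$ tends in probability to $c^2/(1+c)^2$ on the positive class and to $1/(1+c)^2$ on the negative class. Let*
$$c_*=\sqrt{3+\sqrt6}-1=1.334\ldots$$
*If $1/c_*<c<c_*$, then (4) holds for large $\sigma$. If $c\notin[1/c_*,c_*]$, $n$ is large enough in terms of $c$, and $d\ge n$, then (4) fails for large $\sigma$.*

The two limits in (b) average to $A_c$. The range of $c$ is narrower than in (1) because (4) covers all of $\Theta$ at once, including models chosen to fit the noise. For a fixed model, Theorem 4 gives a wider range.

### 4.3 Relabeled mixup bounds the adversarial loss of ReLU networks

By Example 1, the radius must depend on more than the gradients at the data. We use a Lipschitz constant.

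Let $\Lambda(m)=\int_0^m\ell(z)\,dz$, which increases to $\pi^2/12$. Let $D_i$ be the harmonic mean of the distances from $x_i$ to the points of the other class.

**Theorem 3.** *Let $f$ be $K$-Lipschitz with all $m_i>0$; for example, $f$ may be a ReLU network of any depth, with biases. Suppose that*
$$r_i=\frac1K\Big(m_i-\log\frac{KD_i}{\Lambda(m_i)}\Big)\ge0\qquad\text{for all }i.$$
*Then $L^s(f)\ge L^{\rm adv}(f;r)$ for every labeling. The ratio of the two sides can be arbitrarily close to one.*

If $f$ is replaced by $tf$ and $t\to\infty$, the radii are $m_i/K-O(t^{-1}\log t)$. For confident networks, the bound thus holds at nearly the whole certified radius. For Gaussian data, the next theorem needs no confidence assumption.

**Theorem 4.** *In the Gaussian model, fix a $K$-Lipschitz bias-free ReLU network $f$ with $f(\mu)>0>f(-\mu)$.*

*(a) For every $c>0$ and for large $\sigma$, we have $L^{\rm gen}(f)>L^{\rm adv}(f;r)$ with $r_i=A_c\min_jm_j/K$. The constant $A_c$ cannot be increased.*

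*(b) If $\frac{7-2\sqrt6}5\le c\le\frac{7+2\sqrt6}5$, then $L^{\rm mix}(f)>L^{\rm gen}(f)$ for large $\sigma$. For every other $c$, some network with two neurons satisfies the reverse inequality for large $\sigma$.*

*(c) If $f$ is linear, the limit of $L^{\rm mix}(f)-L^{\rm gen}(f)$ is positive exactly when $2-\sqrt3<c<2+\sqrt3$.*

For a fixed linear model with positive margins, take $K=\|w\|$. Parts (a) and (c) then prove (1) for the exact losses, on the whole range of Sohn et al.

## 5 Discussions

### 5.1 Unbalanced classes

Balance is not listed among the hypotheses of (1), but the constant $A_c$ requires it. Suppose the class proportions in the Gaussian model are $\nu$ and $1-\nu$. The average of the $\kappa_i$ then tends to $4\nu(1-\nu)A_c$. By the expansion (7) below, which does not use balance, no larger constant is valid for all linear models.

For unbalanced data, Theorems 1 and 3 hold with the same proofs if all averages give each class total weight $1/2$.

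### 5.2 Mixing in the feature space

The proof of Theorem 1 uses only that the logit is affine along each mixing segment. It therefore applies to any $K$-Lipschitz network whose features are mixed just before the final affine layer. The radii in the input space are then $\bar\kappa_im_i/K$.

## 6 Conclusion

We compared the exact mixup, GenLabel and adversarial losses. For logistic regression, the leakage of the labels gives the optimal radii and a sharp sufficient condition for the bound, on arbitrary balanced data.

Like (1), these results concern two classes and a uniform mixing weight. They compare losses at the same model, and do not by themselves order the robustness of the different minimizers. Sharp thresholds for more classes and for other mixing distributions remain open.

## Appendix A. Additional mathematical results

The following inequality takes the place of the Taylor expansion. It is proved in Section B.7.

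**Lemma 1.** *Suppose that $\kappa_{ij}\ge\kappa_*$ whenever $y_i\ne y_j$. Put $\bar a_i=\frac2n\sum_{j:\,y_j\ne y_i}(1-\kappa_{ij})$. Then, for all $m_1,\dots,m_n\ge0$,*
$$M:=\frac1{n^2}\sum_{i,j}\int_0^1\varphi\big(\lambda y_im_i+(1-\lambda)y_jm_j\big)\,d\lambda\ \ge\ \frac1n\sum_i\varphi(\bar a_im_i).$$

## Appendix B. Proof of mathematical results

### B.1 Proof of Theorem 1

For affine $f$, we have $f(x_{ij}(\lambda))=\lambda y_im_i+(1-\lambda)y_jm_j$. By the symmetry of the labeling,
$$\frac1{n^2}\sum_{i,j}\int_0^1s_{ij}f(x_{ij})\,d\lambda=\frac2{n^2}\sum_{i,j}m_i\int_0^1\lambda y_is_{ij}\,d\lambda=\frac1n\sum_i(1-\kappa_i)m_i .$$
Hence
$$L^s(f)=\log2+M-\frac1{2n}\sum_i(1-\kappa_i)m_i.\tag{5}$$
The term $M$ does not depend on the labeling, and mixup has $\kappa_i=1/3$. This proves (2).

Since $\ell$ is decreasing,
$$L^{\rm adv}(f;r)=\frac1n\sum_i\ell(m_i-r_i\|w\|).\tag{6}$$
All leakages lie in $[0,1]$, so $0\le1-\bar\kappa_i\le\bar a_i$. Also $1-\kappa_i\le1-\bar\kappa_i$, and $\varphi$ increases on $[0,\infty)$. Lemma 1 and (5) therefore give
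$$L^s(f)\ge\frac1n\sum_i\ell\big((1-\bar\kappa_i)m_i\big).$$
By (6), this is (3). ∎

### B.2 Proofs of Proposition 1 and Corollary 1

We have $\varphi(z)=z^2/8+O(z^4)$. By (5) and (6),
$$L^s(tf)-L^{\rm adv}(tf;r)=\frac{t\|w\|}{2n}\sum_i(\kappa_i\Delta_i-r_i)+O(t^2).\tag{7}$$
This proves Proposition 1(a).

Next, suppose the points are affinely independent, and fix $i$ with $\kappa_i\le1$. For $t>0$, some $f\in\Theta$ has $m_i=t$ and all other margins zero. The linear terms in (3) cancel, and the left side minus the right side equals
$$\frac{t^2}{8n}\Big(\frac23+\frac1{3n}-(1-\kappa_i)^2\Big)+O(t^4).$$
So (3) fails on affinely independent data whenever, for some $i$,
$$\kappa_i<1-\sqrt{\tfrac23+\tfrac1{3n}}.\tag{8}$$
Given $0\le\kappa<\kappa_*$, use the labeling of Example 2 with $p=\sqrt\kappa$. All leakages between classes are at least $\kappa$, and $\kappa_i=\kappa$ on the positive class. Then (8) holds for large $n$, which proves Proposition 1(b).

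For the corollary, note that the leakage is nonnegative and affine in the labeling. Hence $\kappa_{ij}\ge(1-\gamma)/3$ between classes. This lower bound is at least $\kappa_*$ exactly when $\gamma\le\sqrt6-2$, and Theorem 1 then applies.

Conversely, let $\gamma>\sqrt6-2$, and choose $\varepsilon>0$ with $(1-\gamma)/3+\varepsilon<\kappa_*$. Take affinely independent data and Gaussian densities $\pi_\pm$. Center $\pi_-$ so far away that $s^{\rm gen}\ge1-\varepsilon$ on the convex hull of the data. Positive points then have $\kappa_i\le(1-\gamma)/3+\varepsilon$, so (8) holds for large $n$. ∎

### B.3 Proof of Theorem 2

By Theorem 1, (4) holds whenever $\kappa_*\le\kappa_{ij}<1/3$ for all pairs with $y_i\ne y_j$.

**Part (a).** Let $\rho=\sigma\sqrt{\mu^\top\Sigma^{-1}\mu}$. The log-odds function is $2\sigma^2\mu^\top\Sigma^{-1}x$. Its value at $x_i$, multiplied by $y_i$, is $G_i=2\rho^2+2\rho Z_i$ with $Z_i$ standard normal. With probability at least $1-2ne^{-\rho^2/98}\ge1-\delta$, all $|Z_i|\le\rho/7$.

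On this event, fix a pair with $y_i\ne y_j$, and set $G=G_i+G_j$ and $p=G_j/G$. Then $p\in[3/7,4/7]$. Also $G\ge24\rho^2/7>400$, since $\rho^2\ge98\log4$. We have
$$\kappa_{ij}=\int_0^1\frac{2\lambda\,d\lambda}{1+e^{G(\lambda-p)}}=p^2+\int_0^{1-p}\frac{2(p+x)}{1+e^{Gx}}\,dx-\int_0^p\frac{2(p-x)}{1+e^{Gx}}\,dx .$$
Combine the two integrals on $[0,3/7]$, and bound the remaining parts separately. This gives
$$|\kappa_{ij}-p^2|\le 4/G^2+2e^{-3G/7}/G<10^{-4}.$$
Finally, $9/49-10^{-4}>\kappa_*$ and $16/49+10^{-4}<1/3$.

**Part (b).** Realize the data as $x_i=y_i\mu+\sigma^{-1}\Sigma_{y_i}^{1/2}\xi_i$, with fixed standard normal vectors $\xi_i$. For $y_i=1$ and $y_j=-1$, we have $x_{ij}(\lambda)\to(2\lambda-1)\mu$ and
$$\sigma^{-2}\log\frac{\pi_+}{\pi_-}\big(x_{ij}(\lambda)\big)\to2\mu^\top\Sigma_-^{-1}\mu\,\big(\lambda^2-c^2(1-\lambda)^2\big).$$
Hence
$$s_{ij}(\lambda)\to\operatorname{sign}(\lambda-p)\quad\text{for }\lambda\ne p,\qquad p=\frac c{1+c}.\tag{9}$$
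Dominated convergence gives $\kappa_{ij}\to p^2$ and $\kappa_{ji}\to(1-p)^2$.

Since $1/\kappa_*=3+\sqrt6$, the condition $1/c_*<c<c_*$ says that $\min\{p,1-p\}>\sqrt{\kappa_*}$. Both limits then lie strictly between $\kappa_*$ and $(1-\sqrt{\kappa_*})^2<1/3$, so (4) holds for large $\sigma$.

If $c\notin[1/c_*,c_*]$, one of the limits is below $\kappa_*$. Then (8) holds for large $n$ and large $\sigma$. When $d\ge n$, the points are almost surely affinely independent, so (4) fails. ∎

### B.4 Proof of Theorem 3

For every label $s$, we have $\ell(z,s)\ge\ell(|z|)>0$. Let $y_i\ne y_j$. The function $F(\lambda)=f(x_{ij}(\lambda))$ is $K\|x_i-x_j\|$-Lipschitz, and its endpoint values have opposite signs. A change of variables gives
$$\Lambda(m_i)+\Lambda(m_j)=\Big|\int_0^1\ell(|F|)F'\,d\lambda\Big|\le K\|x_i-x_j\|\int_0^1\ell(|F|)\,d\lambda .$$
Summing over these pairs and discarding the same-class pairs,
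$$L^s(f)\ge\frac1n\sum_i\frac{\Lambda(m_i)}{KD_i}=\frac1n\sum_ie^{-(m_i-Kr_i)}\ge\frac1n\sum_i\ell(m_i-Kr_i)\ge L^{\rm adv}(f;r).$$

For tightness, take the two points $x_i=y_i=\pm1$, the labels $\operatorname{sign}(x)$, and $f(x)=mx$. Then
$$L^s=\frac{\ell(m)}2+\frac{\Lambda(m)}{2m},\qquad L^{\rm adv}=\log\Big(1+\frac{\Lambda(m)}{2m}\Big).$$
Their ratio tends to one as $m\to\infty$. ∎

### B.5 Proof of Theorem 4

Put $u=f(\mu)$, $v=-f(-\mu)$, $m_0=\min\{u,v\}$ and $t_0=(c-1)/(c+1)$. Then $A_c=(1+t_0^2)/4$. Let $u_c=u$ if $c\ge1$, and $u_c=v$ otherwise.

By positive homogeneity, $f(t\mu)$ equals $tu$ for $t\ge0$ and $tv$ for $t\le0$. Between the classes, (9) shows that the limiting label at $t\mu$ is $\operatorname{sign}(t-t_0)$, while the mixup label is $t$. Dominated convergence and the identity $\ell(-z)=\ell(z)+z$ give
$$L^{\rm gen}\to L_\infty=\frac{\ell(u)+\ell(v)}4+\frac14\int_0^1\big(\ell(tu)+\ell(tv)\big)\,dt+\frac{t_0^2u_c}8,$$
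$$L^{\rm mix}-L^{\rm gen}\to\frac18\int_{-1}^1\big(\operatorname{sign}(t-t_0)-t\big)f(t\mu)\,dt=\frac{u+v}{48}-\frac{t_0^2u_c}8.\tag{10}$$

**Part (a).** The function $\ell$ is strictly convex. On $[0,\infty)$ it is also decreasing and $\frac12$-Lipschitz. Therefore
$$L_\infty>\frac{\ell(3u/4)+\ell(3v/4)}2+\frac{t_0^2m_0}8\ge\frac{\ell(u-A_cm_0)+\ell(v-A_cm_0)}2 .$$
The right side is the limit of $\frac1n\sum_i\ell(m_i-Kr_i)$, which is an upper bound on $L^{\rm adv}(f;r)$.

For a linear model, $u=v$ and $L_\infty=\log2-(1-A_c)u/2+O(u^2)$. With $K=\|w\|$ and a constant $A'>A_c$, the adversarial loss tends to $\ell((1-A')u)$. This exceeds $L_\infty$ for small $u$.

**Parts (b) and (c).** The limit (10) is positive for all $u,v>0$ if $t_0^2\le1/6$, which is the range in (b). Otherwise it is negative for suitable $u,v>0$. Any such values are attained by
$$f(x)=\big(u(\mu^\top x)_+-v(-\mu^\top x)_+\big)/\|\mu\|^2.$$
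For $u=v$, the limit is positive exactly when $t_0^2<1/3$, which is the range in (c). ∎

### B.6 Lemmas used for proving Lemma 1

For $t>0$, let $H_t(z)=\frac12z^2-\frac12(|z|-t)_+^2$ be the Huber function. Then
$$\varphi(z)=\int_0^\infty H_t(z)\,\omega(t)\,t\,dt,\qquad\omega(t)=-\frac{\varphi'''(t)}t=\frac{\tanh(t/2)}{4t\cosh^2(t/2)}.\tag{11}$$
Indeed, both sides have second derivative $\varphi''$, and both vanish at $0$ together with their first derivatives. The function $\omega$ is positive and decreases to zero.

For $u\ge0$, define
$$g_t(u)=\int_0^1H_t(\lambda u)\,d\lambda,\qquad\beta_t(u)=\sqrt{H_t(u)/2-g_t(u)}.$$
Explicitly,
$$\big(g_t(u),\ \sqrt{12}\,\beta_t(u)\big)=\begin{cases}\big(\frac{u^2}6,\ u\big),&u\le t,\\[3pt] \big(\frac{u^2}6-\frac{(u-t)^3}{6u},\ t\sqrt{3-2t/u}\big),&u\ge t.\end{cases}$$

The first lemma bounds a same-class segment from below by an expression in which $u$ and $v$ interact only through a product.

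**Lemma 2.** *For $u,v\ge0$,*
$$\int_0^1H_t(\lambda u+(1-\lambda)v)\,d\lambda\ge g_t(u)+g_t(v)+2\beta_t(u)\beta_t(v).$$

*Proof.* By homogeneity and symmetry, take $t=1$ and $v\le u$, and drop the subscript. The claim is equivalent to $T\le(\beta(u)-\beta(v))^2$, where
$$T=\frac{H(u)+H(v)}2-\int_0^1H(\lambda u+(1-\lambda)v)\,d\lambda .$$
If $u\le1$, then $T=(u-v)^2/12$ and equality holds. If $v\ge1$, then $T=0$.

Otherwise, put $e=1-v\in(0,1]$ and $\eta=u-1>0$. On $[0,\infty)$, $H(z)$ differs from $\frac12(1-z)_+^2$ by an affine function. Hence $T=\frac{e^2}4-\frac{e^3}{6(e+\eta)}$, and
$$\sqrt{12T}-e=\frac{2\eta e/(e+\eta)}{1+\sqrt{1+2\eta/(e+\eta)}}.$$
The right side increases with $e$, and equals $\sqrt{3-2/u}-1$ at $e=1$. Thus
$$\sqrt{12T}\le\sqrt{3-2/u}-v=\sqrt{12}\,\big(\beta(u)-\beta(v)\big).\qquad∎$$

A segment between the classes contributes
$$\int_0^1H_t(\lambda u-(1-\lambda)v)\,d\lambda=\frac{ug_t(u)+vg_t(v)}{u+v}.$$
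Adding this to the bound of Lemma 2, we define
$$Q_t(u,v)=g_t(u)+g_t(v)+2\beta_t(u)\beta_t(v)+\frac{ug_t(u)+vg_t(v)}{u+v},\qquad Q_t(0,0)=0 .$$

**Lemma 3.** *Let $p+q=1$ with $p,q\ge\sqrt{\kappa_*}$, and put $a=1-p^2$ and $b=1-q^2$. For all $u,v\ge0$,*
$$\int_0^\infty Q_t(u,v)\,\omega(t)\,t\,dt\ge\varphi(au)+\varphi(bv).$$

*Proof.* By symmetry, assume $u\ge v$. The case $u=0$ is trivial, so let $u>0$. Put $a_*=\sqrt{2/3}$ and $b_*=3/2-a_*$. The hypotheses imply
$$0.42<p,q<0.58,\qquad p^2,q^2<1/3,\qquad a,b\le a_*,\qquad a+b\le3/2 .$$
Let $W_t=Q_t(u,v)-H_t(au)-H_t(bv)$. It is bounded in $t$, and homogeneous of degree two in $(t,u,v)$. We have $\omega(t)=\int_t^\infty(-\omega'(T))\,dT$ with $-\omega'\ge0$. By (11) and Fubini's theorem, it therefore suffices to prove
$$\int_0^TW_t\,t\,dt\ge0\qquad\text{for every }T>0.\tag{12}$$

**Step 1: $W_t\ge0$ for $t\ge u$.** Here $W_t=(\frac13-\frac{a^2}2)u^2+(\frac13-\frac{b^2}2)v^2\ge0$.

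**Step 2: $W_t\ge0$ for $t\le v$.** Rescale so that $t=1\le v\le u$, and write $u=(1+x)v$. Substituting the formulas for $g_1$ and $H_1$ gives
$$(u+v)W_1=\frac13+(pu-qv)^2-(u+v)\Big[\big(\beta_1(u)-\beta_1(v)\big)^2+\tfrac12(1-au)_+^2+\tfrac12(1-bv)_+^2\Big].$$
Since $0\le\beta_1(u)-\beta_1(v)\le(1/v-1/u)/\sqrt{12}$, the first subtracted term is at most
$$\frac{(2+x)x^2}{12(1+x)^2v}\le\frac x{12}.$$
For $k\ge1/3$, the function $z(1-kz)_+^2$ is nonincreasing on $[1,\infty)$. So the other two subtracted terms are at most $p^4\le1/9$ and $(2+x)q^4/2\le(2+x)/18$, respectively. Hence
$$(u+v)W_1\ge(pu-qv)^2-\tfrac5{36}\big(x-\tfrac45\big).$$
This is nonnegative for $x\le4/5$. For $x>4/5$, we have $pu-qv\ge0.42(x-\frac45)+0.176$. The square of this is at least $4\cdot0.42\cdot0.176\,(x-\frac45)$, which exceeds $\frac5{36}(x-\frac45)$.

**Step 3: a lower bound for $v\le t\le u$.** From now on, rescale so that $u=1$, and write $z=1-t$. Then
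$$Q_t(1,v)=\frac{1-z^3+v^2}3-\frac v6\Big[1-(1-z)\sqrt{1+2z}-\frac{z^3}{1+v}\Big].$$
Since $\sqrt{1+2z}\ge1+z-z^2/2$ and $v\le1$, the bracket is at most $J(t)/2$, where
$$J(t)=3z^2-2z^3=(1-t)^2(1+2t)\in[0,1].$$

The function $H_t(a)+H_t(bv)$ is convex in $(a,b)$ and nondecreasing in each variable. On the polygon $\{0\le a,b\le a_*,\ a+b\le3/2\}$, it is therefore largest at $(a_*,b_*)$ or at $(b_*,a_*)$. The map $y\mapsto H_t(a_*y)-H_t(b_*y)$ is nondecreasing on $[0,\infty)$ and $v\le1$, so the first point is a maximizer. Thus
$$H_t(a)+H_t(bv)\le\tfrac13-\tfrac12(z-\kappa_*)_+^2+\tfrac12b_*^2v^2 .$$

Put $P(t)=\frac12(z-\kappa_*)_+^2-\frac13z^3$. Using $\frac13-\frac12b_*^2>0.099$, and then minimizing over $v$, we obtain
$$W_t\ \ge\ P(t)+0.099v^2-\frac{vJ(t)}{12}\ \ge\ P(t)-\frac{J(t)^2}{57}.\tag{13}$$
For $t\le a_*$, expanding gives $P(t)=\kappa_*t-t^2/2+t^3/3$.

**Step 4: $W_t\ge0$ for $v\le t\le1/2$.** Note that $\kappa_*>11/60$. If $t\le1/5$, then
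$$P(t)\ge t(\kappa_*-1/10)\ge t/12\ge vJ(t)/12,$$
and the first bound in (13) suffices.

If $1/5\le t\le1/2$, use $J(t)\le\frac98(1-t)$ in the second bound. This gives $W_t\ge P(t)-(1-t)^2/45$. The right side is concave on $[1/5,1/2]$. Its values at the two endpoints exceed $0.005$ and $0.002$, so it is positive.

**Step 5: $W_t\ge0$ for $v\ge1/3$ and $\max\{v,1/2\}\le t\le1$.** Here $z\le1/2$ and $J(t)\le1/2$. The middle expression in (13) is therefore increasing in $v$ for $v\ge1/3$, and
$$W_t\ge\tfrac12(z-\kappa_*)_+^2+0.011-\tfrac1{12}z^2-\tfrac5{18}z^3 .$$
For $z\le1/4$, the subtracted terms total less than $0.01$.

For $1/4\le z\le1/2$, the inequality $(z-\frac14)^2(z-\frac12)\le0$ gives $z^3\le z^2-\frac5{16}z+\frac1{32}$. Hence $W_t\ge\frac5{36}z^2-0.097z+0.019$. This quadratic has negative discriminant, so it is positive.

**Step 6: integration in $t$.** If $v\ge1/3$, the previous steps show that $W_t\ge0$ for all $t$, and (12) follows. If $v<1/3$, they show that $W_t\ge0$ outside $[1/2,1]$. It remains to prove (12) for $v<1/3$ and $T\in[1/2,1]$.

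Let $N(T)=\int_0^TP(t)\,t\,dt$. Discarding the interval $[0,1/3]$ and using (13),
$$\int_0^TW_t\,t\,dt\ge N(T)-N(1/3)-\frac1{57}\int_{1/3}^1J(t)^2\,t\,dt .$$
On $(0,a_*]$, the function $P(t)/t$ is convex, positive near $0$, and negative at $a_*$. On $[a_*,1]$ we have $P\le0$. So $N$ first increases and then decreases on $[0,1]$, and $N(T)\ge\min\{N(1/2),N(1)\}$.

For $T\le a_*$, we have $N(T)=\kappa_*T^3/3-T^4/8+T^5/15$. This gives $N(1/2)>0.0019$ and $N(1/3)<0.001$. Moreover,
$$N(1)=\frac{a_*^4}{24}-\frac1{60}=\frac1{540}>0.00185,$$
$$\int_{1/3}^1J(t)^2\,t\,dt=\int_0^{2/3}(9z^4-21z^5+16z^6-4z^7)\,dz=\frac{32}{243}\cdot\frac{316}{945}<0.045 .$$
The integral in (12) is thus at least $0.00185-0.001-0.045/57>0$. ∎

### B.7 Proof of Lemma 1

**Step 1: the constraint on a pair of leakages.** Fix a pair with $y_i\ne y_j$. Let $h=(1-y_is_{ij})/2$, which takes values in $[0,1]$, and let $p=\int_0^1h$. Among such functions with integral $p$, the indicator of $[0,p]$ minimizes $\int_0^1\lambda h$. Therefore
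$$\kappa_{ij}=2\int_0^1\lambda h\,d\lambda\ge p^2,\qquad\kappa_{ji}=2\int_0^1(1-\lambda)(1-h)\,d\lambda\ge(1-p)^2 .$$
Both leakages are at least $\kappa_*$. So these two bounds remain true after $p$ is moved to the nearest point of $[\sqrt{\kappa_*},1-\sqrt{\kappa_*}]$. Lemma 3 and the monotonicity of $\varphi$ on $[0,\infty)$ now give
$$\int_0^\infty Q_t(m_i,m_j)\,\omega(t)\,t\,dt\ge\varphi\big((1-\kappa_{ij})m_i\big)+\varphi\big((1-\kappa_{ji})m_j\big).\tag{14}$$

**Step 2: reduction to pairs from different classes.** Let $U$ and $V$ be the margins of independent uniform points from the positive and negative classes. Define $M_t$ like $M$, with $H_t$ in place of $\varphi$.

Apply Lemma 2 within each class, using that $H_t$ is even. The same-class pairs contribute to $2M_t$ at least
$$\mathbb Eg_t(U)+\mathbb Eg_t(V)+\big(\mathbb E\beta_t(U)\big)^2+\big(\mathbb E\beta_t(V)\big)^2\ \ge\ \mathbb E\big[g_t(U)+g_t(V)+2\beta_t(U)\beta_t(V)\big].$$
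The remaining pairs contribute $\mathbb E\int_0^1H_t(\lambda U-(1-\lambda)V)\,d\lambda$. Hence $2M_t\ge\mathbb E\,Q_t(U,V)$.

**Step 3: averaging.** Integrate this inequality against $\omega(t)\,t\,dt$, and use (11) and (14). The convexity of $\varphi$ then gives
$$2M\ge\frac4{n^2}\sum_i\ \sum_{j:\,y_j\ne y_i}\varphi\big((1-\kappa_{ij})m_i\big)\ge\frac2n\sum_i\varphi(\bar a_im_i).\qquad∎$$
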